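# GEOMETRIC ISOMORPHISM OF NOISY GRAPHS IN $\mathbb R^n$ IN ALMOST LINEAR TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two measurements of one rigid structure never agree exactly. To compare Euclidean graphs, one should therefore find a rigid motion that matches their unordered vertices and straight edges up to noise. The known complete Lipschitz continuous invariants of such graphs, like the classical alignment algorithms for point clouds, have running times whose exponents grow with the dimension $n$. We prove that an exponent arbitrarily close to 1 suffices in every fixed dimension, if a polylogarithmic loss of accuracy is allowed. Let two graphs have $s$ vertices and edges in total, and let $\Delta$ be the ratio of their diameter to a noise level $\varepsilon$. For any fixed $\eta>0$, a deterministic algorithm with time $O(s\Delta^\eta)$ either certifies that no rigid motion matches the graphs within Hausdorff distance $\varepsilon$, or finds one that matches them within $\varepsilon\,\mathrm{polylog}\,\Delta$. No general position is assumed. The proof develops a Schreier–Sims method for approximate symmetries, which do not form a group.

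## 1 MOTIVATIONS, THE PROBLEM OF NOISY ISOMORPHISM, AND CONTRIBUTIONS

A *Euclidean graph* $G\subset\mathbb R^n$ has a finite non-empty set $V(G)$ of unordered vertices, some pairs of which are joined by straight edges. A graph without edges is a *point cloud*. Graphs related by a rigid motion from $\mathrm{SE}(n)$ are *geometrically isomorphic* and form one *rigid class*.

Our starting point is the paper [NCD], which introduced the Nested Centered Distribution. This invariant is complete and changes by at most $2\varepsilon$ when vertices move by at most $\varepsilon$. It was designed to recognise near-duplicates among noisy structures such as molecules.

Two obstacles to this goal remain. First, comparing the complete invariants of $m$-vertex graphs takes time $O(m^{2n+1.5}\log^{n+1}m)$, so the exponent is already 7.5 in $\mathbb R^3$. Second, Lipschitz continuity is one-sided. Distant invariants exclude a good alignment, but close invariants are not shown to provide one.

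Throughout the paper, $s$ is the total number of vertices and edges of given graphs $G,F$, and $r$ is an upper bound for their diameters. For a noise level $\varepsilon>0$, set $\Delta=2+r/\varepsilon$.

**Problem 1.1** (geometric isomorphism under noise). *Find a metric on rigid classes of Euclidean graphs in $\mathbb R^n$ and an algorithm with the following properties.*

*(a) Continuity: moving all vertices by at most $\varepsilon$ gives a graph at distance at most $\varepsilon$.*

*(b) Inverse continuity: if $G,F$ are at distance $h$, and the vertices of each graph are more than $2h$ apart, then $F$ is obtained from a rigid image of $G$ by moving vertices by at most $h$.*

*(c) Alignment: the algorithm either certifies that the distance exceeds $\varepsilon$, or returns a rigid motion matching the graphs up to $\varepsilon\,\mathrm{polylog}\,\Delta$.*

*(d) Speed: for fixed $n$, the time is polynomial in $s$ and $\Delta$, with exponents independent of $n$.* ∎

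The separation in (b) has a simple reason. Any two abstract graphs can be drawn inside a ball of diameter $\varepsilon$. Asking for an edge-preserving bijection without any separation would therefore include the general graph isomorphism problem.

**The main contribution** is Theorem 4.4, which solves Problem 1.1 in time $O(s\Delta^\eta)$ for every fixed $n$ and $\eta>0$. At any polynomial precision $\Delta\le s^{O(1)}$, the time is $O(s^{1+\eta})$. To our knowledge, conditions (c,d) were not previously achieved together even for point clouds.

## 2 PAST WORK ON EXACT AND APPROXIMATE MATCHING OF CLOUDS AND GRAPHS

**Exact congruence.** Congruence of $m$-point clouds can be tested in time $O(m\log m)$ for $n\le3$ by Alt et al. (1988) and for $n=4$ by Kim & Rote (2016). Brass & Knauer (2002) obtained $O(m^{\lceil n/3\rceil}\log m)$ in general. Exponents independent of $n$ were achieved by Evdokimov & Ponomarenko (1997) and, with a better dependence on $n$ for rational points, by Arvind & Rattan (2016). These methods use exact equalities of distances, which noise destroys.

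**Approximate alignment.** Chew et al. (1997) minimised the Hausdorff distance over rigid motions in the plane. Goodrich et al. (1999) obtained constant approximation factors by trying all images of $n$ base points, which costs about $m^{n+1}$. The reference points of Aichholzer et al. (1997) remove translations but leave the search over rotations. The randomised algorithm of Cardoze & Schulman (1998) is near-linear for translations and costs about $m^n$ for rigid motions. Indyk et al. (1999) studied bounds depending on the diameter in low dimensions. A direct grid search inspects about $\Delta^{n(n-1)/2}$ rotations.

Recent work treats other matching costs. Bhattacharjee et al. (2026) find an optimal planar rotation and assignment in time $O(m^5)$. Kurlin et al. (2026) approximate the geometric graph distance, which adds up costs of vertices and edges.

**Continuous invariants.** Complete Lipschitz continuous invariants were constructed for unordered clouds by Widdowson & Kurlin (2023) and for graphs in [NCD]. Both enumerate tuples of about $n$ vertices. Derksen (2024) gave bi-Lipschitz invariants of ordered clouds.

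**Tools adapted here.** Lemmas B.2–B.4 are metric versions of Sims' sifting, Schreier's lemma and the tower of groups, see Furst et al. (1980) and Seress (2003). The sifting step also resembles the sieve of Ajtai et al. (2001). Turning overlapping matches into periods, and using witnesses of non-periodicity, comes from string matching, see Vishkin (1985). Adding violated constraints one by one follows Clarkson (1995). The count of subproducts that bounds the number of witnesses is the doubling argument of Babai & Szemerédi (1984) and Chang (2002). All versions needed here are proved in the appendices.

## 3 A METRIC ON RIGID CLASSES AND A HIERARCHY OF WINDOWS

**Definition 3.1** (Rigid Hausdorff Distance RHD). *The* edge cloud *of $G$ consists of the pairs $(p,p)$ for all vertices $p$ and the pairs $(p,q),(q,p)$ for all edges $pq$. Let $H(G,F)$ be the Hausdorff distance between the edge clouds of $G,F$, where pairs are compared by $\max\{|p-p'|,|q-q'|\}$. Set*
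$$\mathrm{RHD}(G,F)=\min_{g\in\mathrm{SE}(n)}H(gG,F).\qquad ∎$$

For point clouds, RHD is the classical Hausdorff distance minimised over rigid motions. The graphs can have different numbers of vertices.

**Lemma 3.2** (properties of RHD). *RHD is a metric on rigid classes and satisfies 1.1(a,b). More precisely, if the vertices of each graph are more than $2H(gG,F)$ apart, then sending each vertex of $gG$ to the nearest vertex of $F$ is a graph isomorphism.* ∎

**Example 3.3** (tetrahedral graphs). *On the vertices of a unit regular tetrahedron, let $G$ have two disjoint edges and $F$ have two adjacent edges. The vertex sets coincide, but the graphs are not isomorphic. Hence $\mathrm{RHD}(G,F)\ge\frac12$ by Lemma 3.2.* ∎

We first replace rigid motions by rotations in one more dimension, and sets by functions. Fix an integer $\ell\ge3$, which will depend only on $n,\eta$. The group $K=\mathrm{SO}(n+1)$ acts diagonally on $\mathbb R^d=\mathbb R^{n+1}\times\mathbb R^{n+1}$, which has the Euclidean norm. *Grid points* are the points of $\frac1{4d}\mathbb Z^d$. Every point of $\mathbb R^d$ is within $\frac18$ of a grid point.

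**Definition 3.4** (profiles and solutions). *Let $\sigma$ be a large integer and $D=\sigma^\ell$. Let $X,Y$ be non-empty sets of grid points of norm at most $D-\sigma$. Their* profiles *are*
$$f(u)=\max\{0,\sigma-\mathrm{dist}(u,X)\},\qquad f'(u)=\max\{0,\sigma-\mathrm{dist}(u,Y)\}.$$
*For $g\in K$, set $\mathrm{err}(g)=\sup_u|f'(gu)-f(u)|$. Call $g$ a* solution *if $\mathrm{err}(g)\le1$.* ∎

Profiles are 1-Lipschitz, take values in $[0,\sigma]$, and vanish outside the ball of radius $D$.

**Lemma 3.5** (reduction to rotations). *Let $\Delta$ be large in terms of $n,\ell$. In time $O(s\log\Delta)$, one can construct $\sigma=\Theta(\Delta^{2/\ell})$ and sets $X,Y$ with at most $2s$ points in total such that*

*(a) if $\mathrm{RHD}(G,F)\le\varepsilon$, then a solution exists;*

*(b) any $g\in K$ with $\mathrm{err}(g)\le E<\sigma$ gives, in constant time, a rigid motion $g'$ with $H(g'G,F)\le8(E+1)\varepsilon$.* ∎

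The profiles will be compared through windows of $\ell+1$ different radii.

**Definition 3.6** (windows, mismatches and gauges). *For $|z|\le D$ and $k=0,\dots,\ell$, the* window *$(z,k)$ has the weight $w_{z,k}(u)=\max\{0,1-|u-z|/\sigma^{k+1}\}$. Write $\varphi=w_{z,k}f$. For $g,t\in K$, set*
$$e_{z,k}(g)=\sup_u w_{z,k}(u)\,|f'(gu)-f(u)|,\qquad \nu_{z,k}(t)=\sup_u|\varphi(tu)-\varphi(u)|+\sigma^{-k}|tz-z|.$$
*A* gauge *on a group is a function $\nu\ge0$ with $\nu(1)=0$, $\nu(g^{-1})=\nu(g)$ and $\nu(gh)\le\nu(g)+\nu(h)$. A set is* $\rho$-separated *if $\nu(g^{-1}h)>\rho$ for all its distinct elements $g,h$. The* basic gauge *is $|g|=D\|g-1\|$, where $\|\cdot\|$ is the operator norm.* ∎

The *mismatch* $e_{z,k}$ measures how well a rotation takes one window of $X$ to $Y$. The gauge $\nu_{z,k}$ measures how far a rotation is from being a symmetry of this window.

**Lemma 3.7** (inequalities for windows). *For any window $(z,k)$, write $e=e_{z,k}$ and $\nu=\nu_{z,k}$. Then*

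*(a) $\nu$ is a gauge and $\nu(t)\le3|t|$;*

*(b) $e(gt)\le e(g)+\nu(t)$;*

*(c) $\nu(g^{-1}h)\le e(g)+e(h)+2\sigma^{-k}|gz-hz|$;*

*(d) $|f(tz)-f(z)|\le\nu(t)\le\sup_{|u-z|\le\sigma^{k+1}}|f(tu)-f(u)|+2\sigma^{-k}|tz-z|$.* ∎

Part (c) says that two good matches at nearby positions differ by an approximate symmetry.

## 4 COVERS OF ALL ALIGNMENTS AND THE MAIN THEOREM

A *generating set* is a finite subset $T$ of a group that contains 1 and is closed under inverses. Let $T^L$ denote the set of products of $L$ elements of $T$. Set $B=\{g:|g|\le1\}$ and $\langle T\rangle_L=(T\cup B)^L$.

**Definition 4.1** (covers and defects). *A* cover *$(A,T,L)$ consists of a finite* list *$A\subset K$, a generating set $T\subset K$ and a* word length *$L$ such that every solution belongs to $A\langle T\rangle_L$. Its* defect *at a window $(z,k)$ is the maximum of the numbers $1$, $e_{z,k}(a)$ for $a\in A$, and $\nu_{z,k}(t)$ for $t\in T$.* ∎

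If the defect at $(z,k)$ is at most $E$, then Lemma 3.7(a) gives
$$\nu_{z,k}(u)\le3LE\quad\text{and}\quad|uz-z|\le3LE\sigma^k\qquad\text{for all }u\in\langle T\rangle_L.\tag{1}$$

**Example 4.2** (why solutions cannot be listed). *Regular $q$-gons centred at the origin in $n/2$ orthogonal planes form a graph with at least $q^{n/2}$ symmetries. After a perturbation, these rotations have various small errors, and those with error at most $\varepsilon$ need not be closed under products. A cover describes such a family by a few generators. The word length controls the accumulation of errors.* ∎

**Conventions.** We use the real RAM with square roots, sines and cosines, as in Kim & Rote (2016). The letter $c$ denotes exponents that depend only on $n$ and can change between formulas. In particular, $c$ never depends on $\ell$. Constants in $O(\cdot)$ can depend on $n,\ell$ and on the word lengths involved, which will all be bounded in terms of $n,\ell$. We assume that $\sigma$ is large in terms of these constants. A generating set is *small* if it has $O(\sigma^{2(n+1)^2})$ elements. *Cubes* of a given side are the cells of the standard cubical partition.

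**Proposition 4.3** (covers for all windows). *For $k=0,\dots,\ell$, there are a constant $L_k$, a bound $1\le E_k\le(\log\sigma)^{O(1)}$, and an algorithm $\mathrm{Solve}(x,k)$ with time $O(s\sigma^c\log^k\sigma)$. Given a point $x$ with $f(x)>E_k$, it returns a cover $(A,T,L_k)$ such that $T$ is small, the defect at $(x,k)$ is at most $E_k$, and the points $ax$ for $a\in A$ lie in distinct cubes of side $\sigma^k$.* ∎

The proof shows that a window is controlled by $O(\log\sigma)$ windows of the previous level. Imposing them one at a time would lose a constant factor at each step, hence a power of $\sigma$ in total. Lemma C.4 instead imposes all of them in a bounded number of rounds. Every unfinished round exhibits more than $\sigma$ separated approximate symmetries, and products taken across rounds remain separated. The size of $K$ then bounds the number of rounds.

**Theorem 4.4** (solution of Problem 1.1). *Fix $n\ge1$ and $\eta>0$. There are a constant $C$ and deterministic algorithms with the following guarantees for all Euclidean graphs $G,F\subset\mathbb R^n$.*

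*(a) Given $\varepsilon>0$, in time $O(s\Delta^\eta)$ one either correctly reports that $\mathrm{RHD}(G,F)>\varepsilon$, or finds $g\in\mathrm{SE}(n)$ with*
$$H(gG,F)\le C(\log\Delta)^C\,\varepsilon.$$

*(b) For any fixed $b>0$, on which $C$ can also depend, in time $O(s^{1+\eta})$ one finds $g\in\mathrm{SE}(n)$ with*
$$H(gG,F)\le C(\log s)^C\,\mathrm{RHD}(G,F)+Crs^{-b}.$$

*(c) If all vertices have integer coordinates in $[-U,U]$, where $U\ge2$, then in time $O(sU^\eta)$ one finds a number between $\mathrm{RHD}(G,F)$ and $C(\log U)^C\,\mathrm{RHD}(G,F)$.* ∎

The lemmas of section 3 are proved in appendix A. Proposition 4.3 and Theorem 4.4 are proved in appendices B and C.

## 5 CONSEQUENCES FOR MOLECULAR GRAPHS, LIMITATIONS, AND SIGNIFICANCE

**Molecular graphs.** Let $G,F$ be connected graphs on $m$ vertices, with edges of bounded length and with vertices at least 1 apart. Then $s=O(m)$ and $r=O(m)$. Suppose that $F$ is a rigid image of $G$ whose vertices were moved adversarially by at most $\varepsilon=(\log m)^{-C-1}$. For large $m$, the motion in Theorem 4.4(a) has error below $\frac12$. By Lemma 3.2, it gives a bijection of atoms that preserves all bonds. So almost linear time is compatible with noise within a polylogarithmic factor of the inter-atomic distance, however symmetric the structure is. A second run on a reflected copy of $G$ handles mirror images.

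**Limitations.** The constants, including the exponent $C$, are very large, so the result is theoretical and we report no experiments. Because of the factor $\Delta^\eta$, the theorem does not cover the exact case $\varepsilon=0$ for arbitrary real coordinates. The algorithm approximates a metric and returns an alignment. It does not produce invariant coordinates, for which [NCD] is still needed. We do not know if the approximation factor can be made independent of $\Delta$.

**Significance.** Tuples of $n$ vertices determine a rigid motion, and enumerating them has been the standard route to guarantees under noise. Theorem 4.4 shows that this enumeration is unnecessary if a polylogarithmic factor is acceptable. At polynomial precision, the dimension then has no effect on the exponent of the running time.

## REFERENCES

[NCD] Complete and Lipschitz continuous invariants of graphs under geometric isomorphism in $\mathbb R^n$. Manuscript.

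O. Aichholzer, H. Alt, G. Rote. Matching shapes with a reference point. *Int. J. Comput. Geom. Appl.* 7, 1997.

M. Ajtai, R. Kumar, D. Sivakumar. A sieve algorithm for the shortest lattice vector problem. *STOC*, 2001.

H. Alt, K. Mehlhorn, H. Wagener, E. Welzl. Congruence, similarity, and symmetries of geometric objects. *Discrete Comput. Geom.* 3, 1988.

V. Arvind, G. Rattan. The parameterized complexity of geometric graph isomorphism. *Algorithmica* 75, 2016.

L. Babai, E. Szemerédi. On the complexity of matrix group problems I. *FOCS*, 1984.

S. Bhattacharjee, D. Campbell, R. Shome. Globally optimal correspondence-free planar point set alignment. arXiv:2610.10408, 2026.

P. Brass, C. Knauer. Testing the congruence of $d$-dimensional point sets. *Int. J. Comput. Geom. Appl.* 12, 2002.

D. Cardoze, L. Schulman. Pattern matching for spatial point sets. *FOCS*, 1998.

M.-C. Chang. A polynomial bound in Freiman's theorem. *Duke Math. J.* 113, 2002.

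L. P. Chew, M. Goodrich, D. Huttenlocher, K. Kedem, J. Kleinberg, D. Kravets. Geometric pattern matching under Euclidean motion. *Comput. Geom.* 7, 1997.

K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM* 42, 1995.

H. Derksen. Bi-Lipschitz quotient embedding for Euclidean group actions on data. arXiv:2409.06829, 2024.

S. Evdokimov, I. Ponomarenko. On the geometric graph isomorphism problem. *J. Pure Appl. Algebra* 117–118, 1997.

M. Furst, J. Hopcroft, E. Luks. Polynomial-time algorithms for permutation groups. *FOCS*, 1980.

M. Goodrich, J. Mitchell, M. Orletsky. Approximate geometric pattern matching under rigid motions. *IEEE Trans. PAMI* 21, 1999.

P. Indyk, R. Motwani, S. Venkatasubramanian. Geometric matching under noise: combinatorial bounds and algorithms. *SODA*, 1999.

H. Kim, G. Rote. Congruence testing of point sets in 4-space. *SoCG*, 2016. Full version: arXiv:1603.07269.

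V. Kurlin, S. Majhi, C. Wenk. Approximating the geometric graph distance: a metric relaxation, an approximation scheme, and hardness. arXiv:2612.02301, 2026.

Á. Seress. *Permutation Group Algorithms.* Cambridge University Press, 2003.

U. Vishkin. Optimal parallel pattern matching in strings. *Information and Control* 67, 1985.

D. Widdowson, V. Kurlin. Recognizing rigid patterns of unlabeled point clouds by complete and continuous isometry invariants with no false negatives and no false positives. *CVPR*, 2023.

## A PROOFS FOR THE METRIC AND WINDOWS FROM SECTION 3

All grid points and cubes below have integer labels of size $\sigma^{O(\ell)}$. Hence rounding by binary search and every dictionary operation take time $O(\log\sigma)$.

***Proof of Lemma 3.2.*** The minimum exists because $H(gG,F)$ is continuous in $g$ and tends to infinity with the translation part of $g$. Rigid motions preserve the metric $H$, so RHD is symmetric and satisfies the triangle inequality. An edge cloud determines its graph, so RHD vanishes exactly on geometrically isomorphic graphs. Moving vertices by at most $\varepsilon$ moves each pair by at most $\varepsilon$, which proves 1.1(a).

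Let $h=H(gG,F)$. Every vertex of either graph is within $h$ of a vertex of the other graph. By the separation, this vertex is unique, and we get a bijection $\beta$. An edge $(p,q)$ of $gG$ is within $h$ of a pair in the edge cloud of $F$. This pair is $(\beta(p),\beta(q))$, and it is an edge because $\beta(p)\ne\beta(q)$. The same argument applies to $\beta^{-1}$. □

***Proof of Lemma 3.5.*** Rescale so that $\varepsilon=\frac18$, and translate one vertex of each graph to the origin. All vertices now have norm at most $r=\Theta(\Delta)$. Set $M=64r^2$. Lift every $p\in\mathbb R^n$ to $\iota(p)=p+Mv_0$, where $v_0$ is the last basis vector of $\mathbb R^{n+1}$.

Let $X,Y\subset\mathbb R^d$ be the lifted edge clouds rounded to nearest grid points. Let $\sigma$ be the least integer with $\sigma^\ell\ge4M$. Since $\ell\ge3$ and $r$ is large, we have $\sigma+1\le r$, and all points of $X,Y$ have norm at most $D-\sigma$.

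For $b\in\mathbb R^n$ with $|b|\le2r$, write $b=|b|v$ with a unit vector $v$, and let $\theta=\arcsin(|b|/M)$. Let $Q_b$ rotate the plane of $v_0,v$ so that $Q_bv_0=v_0\cos\theta+v\sin\theta$. Then
$$Q_b\iota(p)-\iota(p+b)=\langle p,v\rangle\big((\cos\theta-1)v-v_0\sin\theta\big)+M(\cos\theta-1)v_0.$$
Since $1-\cos\theta\le\sin^2\theta$, for $|p|\le r$ we get
$$|Q_b\iota(p)-\iota(p+b)|\le(2|p||b|+|b|^2)/M\le\tfrac18.\tag{2}$$

**(a)** Let the motion $p\mapsto hp+b$ match $G$ to $F$ within $\frac18$. It takes the origin close to a vertex of $F$, so $|b|\le2r$. Set $g=Q_bh$. By (2), the Hausdorff distance between $gX$ and $Y$ is at most $\frac{\sqrt2}4+\frac14<1$. Hence $\mathrm{err}(g)\le1$.

**(b)** For $x\in X$, we have $f'(gx)\ge\sigma-E>0$, so $\mathrm{dist}(gx,Y)\le E$. Similarly, $\mathrm{dist}(y,gX)\le E$ for $y\in Y$. Thus $g$ matches the lifted edge clouds before rounding within $E+\frac14\le r$.

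Since the origin is a vertex of $G$, it follows that $|g(Mv_0)-Mv_0|\le2r$. Let $b$ be the projection of $g(Mv_0)$ to $\mathbb R^n$. Then $|b|\le2r$, and $h=Q_b^{-1}g$ fixes $v_0$, so $h\in\mathrm{SO}(n)$. By (2), the motion $p\mapsto hp+b$ has error at most $E+1=8(E+1)\varepsilon$. □

***Proof of Lemma 3.7.*** Both summands of $\nu$ are gauges. The function $\varphi$ is 2-Lipschitz and vanishes outside the ball of radius $D$. Inside this ball, $|tu-u|\le|t|$. This proves (a).

Set $\psi_y=w_{y,k}f'$. Since $0\le f'\le\sigma$, we have $\|\psi_y-\psi_{y'}\|_\infty\le\sigma^{-k}|y-y'|$. The definitions can be rewritten as
$$e(g)=\|\psi_{gz}-\varphi\circ g^{-1}\|_\infty,\qquad\nu(g^{-1}h)=\|\varphi\circ g^{-1}-\varphi\circ h^{-1}\|_\infty+\sigma^{-k}|gz-hz|.$$
The triangle inequality for the four functions $\psi_{gz},\psi_{hz},\varphi\circ g^{-1},\varphi\circ h^{-1}$ gives (c), and also (b) for $h=gt$.

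The first inequality in (d) holds because $\varphi(z)=f(z)$ and $|\varphi(tz)-f(tz)|\le\sigma^{-k}|tz-z|$. The second follows from (c) for $f'=f$, $g=1$, $h=t$. □

## B COMPUTING WITH APPROXIMATE SYMMETRIES

In this app, $\Gamma$ is $K$ or $K\times K$, where $|(g,h)|=\max\{|g|,|h|\}$. The set $B$ is invariant under conjugation, so $\langle T\rangle_L\subset T^LB^L$.

**Lemma B.1** (packing). *A subset of $K$ that is 1-separated for the basic gauge has at most $(3D)^{(n+1)^2}$ elements.*

***Proof.*** In the space of all matrices, the operator norm balls of radius $\frac1{2D}$ around these elements are disjoint. They lie in the ball of radius $1+\frac1{2D}$. Compare volumes. □

**Lemma B.2** (sifting). *From a generating set $S\subset\Gamma$, one can compute in time $O(|S|\log\sigma)$ a small generating set $T\subset S^{2^\ell}$ with $S\subset\langle T\rangle_{\ell+1}$.*

***Proof.*** Set $S_0=S$. For $j=0,\dots,\ell-1$, assume that all $g\in S_j$ have $|g|\le2\sigma^{\ell-j}$. Cut the space of matrices, or of pairs of matrices, into cubes of diameter at most $\sigma^{-j-1}$ and comparable side. Only $O(\sigma^{2(n+1)^2})$ cubes meet $S_j$.

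Choose a representative from $S_j$ in each such cube. Let $S_{j+1}$ consist of all $t^{-1}g$, where $g\in S_j$ and $t$ is the representative of the cube of $g$. Then $|t^{-1}g|\le\sigma^{\ell-j-1}$.

Thus $S_j\subset S^{2^j}$ and $S_\ell\subset B$. Every element of $S$ is a product of $\ell$ representatives and an element of $B$. Let $T$ consist of 1, all representatives and their inverses. □

A *$\rho$-test* for a function accepts when its value is at most $\rho$, and rejects when the value exceeds $2\rho$.

**Lemma B.3** (Schreier search). *Let $\nu$ be a gauge with a $\rho$-test, let $T$ be a generating set, and let $L\ge1$. One can build a $\rho$-separated set $R\subset T^L$, one element at a time, and a generating set $S\subset T^{2L+1}$ such that*
$$\nu\le2\rho\text{ on }S,\qquad T^L\subset RS^L,\qquad\langle T\rangle_L\subset R\langle S\rangle_{2L}.$$
*At every moment, $|S|=O(|T||R|)$ and at most $|T||R|^2$ tests have been made.*

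***Proof.*** Start with $R=\{1\}$, where 1 has depth 0. Process all $g\in R$ of depth less than $L$ in the order of their depths. For every $t\in T$, look for $g'\in R$ such that the test accepts $(g')^{-1}tg$. If there is none, add $g'=tg$ to $R$, with depth one greater than that of $g$. In both cases, put $(g')^{-1}tg$ and its inverse into $S$.

Rejected elements have gauge above $\rho$, so $R$ is $\rho$-separated. In every step, $tg\in g'S$, and the depth of $g'$ exceeds that of $g$ by at most 1. By induction on $i\le L$, every element of $T^i$ lies in $gS^i$ for some $g\in R$ of depth at most $i$. Finally, $\langle T\rangle_L\subset T^LB^L\subset RS^LB^L$. □

**Lemma B.4** (approximate stabilisers). *Let $\Gamma$ act by linear isometries on a Euclidean space $Z$ whose dimension depends only on $n$. Let $o\in Z$ satisfy $|go-o|=O(|g|)$ for all $g\in\Gamma$. Given $L$ and a generating set $T$ of size $O(\sigma^c)$, one can compute in time $O(\sigma^c)$ a number $L'=O(1)$ and a small generating set $T'\subset T^{O(1)}$ with $|to-o|=O(1)$ for $t\in T'$.*

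*After that, for any $y\in Z$, one can compute in time $O(\sigma^c)$ a set $U(y)\subset T^{O(1)}$ of size $O(1)$ such that*

*(a) $|uo-y|=O(1)$ for all $u\in U(y)$;*

*(b) every $g\in\langle T\rangle_L$ with $|go-y|\le1$ belongs to $U(y)\langle T'\rangle_{L'}$.*

***Proof.*** Use the gauge $\mu(g)=|go-o|$ and the scales $\rho_j=\sigma^{\ell-j}$. Start from $T_0=T$ and $\lambda_0=L$. Then $\mu=O(\rho_0)$ on $T_0$.

Assume that $\mu=O(\rho_j)$ on $T_j$, where $j<\ell$. Apply Lemma B.3 to $T_j,\lambda_j,\mu,\rho_{j+1}$ to get $R_j,S_j$. The points of $R_jo$ are more than $\rho_{j+1}$ apart and lie in a ball of radius $O(\rho_j)$. Hence $|R_j|=O(\sigma^{\dim Z})$.

Sift $S_j$ by Lemma B.2 to get a small set $T_{j+1}$, and put $\lambda_{j+1}=2(\ell+1)\lambda_j$. For an explicit constant $C_j$, we obtain
$$\langle T_j\rangle_{\lambda_j}\subset R_j\langle T_{j+1}\rangle_{\lambda_{j+1}},\qquad\mu\le C_j\rho_{j+1}\ \text{ on }\langle T_{j+1}\rangle_{\lambda_{j+1}}.\tag{3}$$
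Return $T'=T_\ell$ and $L'=\lambda_\ell$.

Given $y$, set $U_0=\{1\}$ and
$$U_{j+1}=\{uv:\ u\in U_j,\ v\in R_j,\ |uvo-y|\le(C_j+1)\rho_{j+1}\}.$$
By the separation of $R_jo$, only $O(1)$ elements $v$ qualify for each $u$. Hence $U(y)=U_\ell$ has size $O(1)$ and satisfies (a).

For $g$ as in (b), suppose that $g\in u\langle T_j\rangle_{\lambda_j}$ with $u\in U_j$. By (3), $g=uvh$ for some $v\in R_j$ and $h\in\langle T_{j+1}\rangle_{\lambda_{j+1}}$. Then $|uvo-y|\le\mu(h)+1$, so $uv\in U_{j+1}$. Induction proves (b).

There are $\ell$ steps, so all constructed elements lie in $T^{O(1)}$. Sifting after each step keeps the exponent $c$ independent of $\ell$. □

## C PROOFS FOR COVERS AND THE MAIN THEOREM FROM SECTION 4

**Lemma C.1** (time of tests). *Let $\rho\ge1$. A $\rho$-test for $\nu_{z,k}(t)$ takes time $O(s\sigma^c)$. Let $A\subset K$ be a list such that every ball of radius $\sigma^{k+1}$ contains $az$ for only $O(\sigma^c)$ elements $a\in A$. Then $\rho$-tests for all $e_{z,k}(a)$, $a\in A$, take total time $O((s+|A|)\sigma^c)$.*

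***Proof.*** Each profile is positive at $O(s\sigma^d)$ grid points and can be evaluated anywhere by $O(\sigma^d)$ dictionary queries. A difference of two 2-Lipschitz functions comes within $\frac12$ of its supremum at a grid point. A difference of non-negative functions is positive only where the first function is positive. So we find $\nu_{z,k}(t)$ up to $\frac12$ by evaluating $\varphi(u)-\varphi(t^{\pm1}u)$ at all grid points with $\varphi(u)>0$.

For mismatches, use $\psi_y=w_{y,k}f'$. List the grid points $u$ with $\varphi(u)>\rho$ once. For each $a\in A$, check the following inequalities and reject at the first failure:

- $\psi_{az}(v)-\varphi(a^{-1}v)\le\rho$ for all grid points $v$ with $\psi_{az}(v)>0$;
- $\varphi(u)-\psi_{az}(au)\le\rho$ for all listed points $u$.

A failure implies $e_{z,k}(a)>\rho$. Otherwise $e_{z,k}(a)\le\rho+\frac12$.

If $u$ passes its check, then $\psi_{az}(au)>0$. Thus every inspected $v$, and every $au$ for a passing $u$, is within $\sigma$ of some $y\in Y$ with $|y-az|\le2\sigma^{k+1}$. Such points $y$ are found by sorting $Y$ into cubes of side $\sigma^{k+1}$. Charge the work to these points. Each $y$ is charged for $O(\sigma^c)$ elements $a$, with $O(\sigma^d)$ checks each. At most one failed check remains for each $a$. □

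**Lemma C.2** (operations on covers).

*(a)* Thinning. *Let the list of a cover $(A,T,L)$ be partitioned into buckets. In time $O((|A|+|T|)\log\sigma)$, one obtains a cover with a small generating set, word length $O(1)$, and one list element from each bucket. The defect grows by a factor $O(1)$ at every window $(z,k)$ such that $|az-a'z|=O(\sigma^k)$ for all $a,a'$ sharing a bucket.*

*(b)* Intersection. *Let $(A_i,T_i,L)$, $i=1,2$, be covers with small $T_i$. Let $\Pi\subset A_1\times A_2$ contain all pairs $(a_1,a_2)$ for which $a_1\langle T_1\rangle_L$ meets $a_2\langle T_2\rangle_L$. In time $O((|\Pi|+1)\sigma^c)$, one obtains a cover with a list of size $O(|\Pi|)$, a small generating set and word length $O(1)$. At every window, its defect is at most $O(1)$ times the smaller of the two given defects.*

***Proof.*** **(a)** Keep one element $a_0$ of each bucket. For every other $a$ in this bucket, add $(a_0^{-1}a)^{\pm1}$ to $T$. The result is a cover of word length $L+1$. At the stated windows, Lemma 3.7(c) bounds the gauges of the new generators by a constant multiple of the old defect. Now apply Lemma B.2.

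**(b)** Let $K\times K$ act on matrices with the Frobenius norm by $(u_1,u_2)M=u_1Mu_2^{-1}$. Apply Lemma B.4 to $o=D\cdot1$, the generating set $T_1\times T_2$ and the word length $2L$. The new list consists of all $a_1v_1$, where
$$(a_1,a_2)\in\Pi,\qquad(v_1,v_2)\in U(Da_1^{-1}a_2).$$
The new generators are the first components of the elements of $T'$.

Any solution has the form $g=a_1u_1=a_2u_2$ with $(a_1,a_2)\in\Pi$ and $u_i\in\langle T_i\rangle_L$. Then $(u_1,u_2)o=Da_1^{-1}a_2$. Lemma B.4(b) shows that we have a cover of word length $L'$.

By Lemma B.4(a), $|(a_2v_2)^{-1}a_1v_1|=O(1)$, where $v_i\in T_i^{O(1)}$. By Lemma 3.7(a,b), the mismatch of $a_1v_1$ at any window is at most a constant multiple of either given defect. Similarly, every $(t_1,t_2)\in T'$ has $t_i\in T_i^{O(1)}$ and $|t_2^{-1}t_1|=O(1)$. The same bound follows for the gauge of $t_1$. □

**Lemma C.3** (finishing a window). *Let a cover $(A,T,L)$ have a small $T$, with $\nu_{x,k}\le E$ on $T$ for some $E\ge1$. Suppose that $|A|=O(s\sigma^c)$, and that every ball of radius $\sigma^{k+1}$ contains $ax$ for $O(\sigma^c)$ elements $a\in A$. In time $O(s\sigma^c)$, one obtains a cover as in Proposition 4.3 with defect $O(E)$ at $(x,k)$.*

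***Proof.*** If a solution lies in $a\langle T\rangle_L$, then $e_{x,k}(a)\le1+3LE$ by (1) and Lemma 3.7(b). Hence we keep a cover after deleting all $a$ rejected by the $(1+3LE)$-test of Lemma C.1. Thin this cover, taking as buckets the cubes of side $\sigma^k$ that contain the points $ax$. □

***Proof of Proposition 4.3 for $k=0$.*** Every element of $K$ is a product of at most $(n+1)^2$ rotations in coordinate planes. Let $T$ consist of such rotations through the angles $\pm2\pi j\sigma^{-i}$, where $0\le j<\sigma$ and $1\le i\le\ell+1$. Expanding angles in base $\sigma$ gives $K=\langle T\rangle_L$ for $L=(n+1)^2(\ell+2)$.

Let $K$ act on pairs of a vector and a matrix by $g(u,M)=(gu,gM)$. Apply Lemma B.4 to $o=(x,\sigma\cdot1)$. Since $f(x)>1$, any solution $g$ has $f'(gx)>0$. So $go$ belongs to the set of pairs $(u,M)$ such that $f'(u)>0$ and all entries of $M$ lie in $[-\sigma,\sigma]$.

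Cover this set by $O(s\sigma^c)$ unit balls with centres $y$ in a fixed cubical grid. Let $A$ be the union of the sets $U(y)$. Then $(A,T',L')$ is a cover. By Lemma B.4(a), its list satisfies the conditions of Lemma C.3.

Every $t\in T'$ has $|tx-x|=O(1)$ and $\|t-1\|=O(1/\sigma)$. Hence $t$ moves all points within distance $\sigma$ of $x$ by $O(1)$. Lemma 3.7(d) gives $\nu_{x,0}(t)=O(1)$. Lemma C.3 completes this case with a constant $E_0$. □

**Setting for the inductive step.** Let $k\ge1$, and assume Proposition 4.3 for $k-1$. Fix the centre $x$ and set
$$\Omega=\{z:\ |z-x|\le2\sigma^{k+1},\ f(z)>E_{k-1}\},\qquad N=\lceil(n+1)^2\log_2(3D)\rceil+2.$$
For $z\in\Omega$, the symbols $e_z,\nu_z,\mathrm{def}_z$ denote the mismatch, gauge and defect at the window $(z,k-1)$. For a finite $P\subset\Omega$, the symbols $e_P,\nu_P,\mathrm{def}_P$ denote their maxima over $z\in P$. The function $\nu_P$ is again a gauge.

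The *bucket* of $a\in K$ is now a pair: the cube of side $\sigma^{k-1}$ containing $ax$, and the cube of side $\sigma^{-2}$ containing the matrix $a$. If $a,a'$ share a bucket and $z\in\Omega$, then
$$|az-a'z|\le|ax-a'x|+\|a-a'\|\,|z-x|=O(\sigma^{k-1}).$$
So thinning by these buckets multiplies all $\mathrm{def}_z$, $z\in\Omega$, by $O(1)$. Call a cover *thin* if its generating set is small and its list has at most one element in each bucket.

All thin covers below will have bounded word length and $\mathrm{def}_x\le C_*E_{k-1}$ for a constant $C_*$. We will choose $E_k\ge C_*E_{k-1}$. The assumption $f(x)>E_k$ then implies $f'(ax)>0$ for every list element $a$. Counting buckets and using (1), we obtain three facts for these covers.

(T1) The list has size $O(s\sigma^c)$.

(T2) Every ball of radius $O(\sigma^{k+1})$ contains $ax$ for $O(\sigma^c)$ list elements $a$.

(T3) Every $u\in\langle T\rangle_L$ satisfies $|ux-x|\le\sigma^k$, because $3LC_*E_{k-1}\le\sigma$ for large $\sigma$.

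The exponents in (T1) and (T2) come only from counting buckets. Hence they do not accumulate when operations are repeated.

**Lemma C.4** (imposing many windows in a few rounds). *There is a bound $E_*$ with $E_{k-1}\le E_*\le N^{O(1)}E_{k-1}$ such that the following holds. Let $x\in P_0\subset\Omega$ and $|P_0|\le N$. Then one can compute a thin cover of word length $O(1)$ with $\mathrm{def}_x\le C_*E_{k-1}$ and $\mathrm{def}_{P_0}\le E_*$. This takes $O(1)$ calls of $\mathrm{Solve}(\cdot,k-1)$ and extra time $O(s\sigma^c)$.*

***Proof.*** **Step 1: restriction.** Let $(A,T,L)$ be the current thin cover, let $P\subset P_0$ and $\rho\ge1$. To *restrict the cover to $(P,\rho)$*, apply Lemma B.3 to $T,L,\nu_P,\rho$ and obtain $R,S$. We will use this operation only when $|R|\le\sigma^2$.

The triple $(AR,S,2L)$ is a cover, and $\nu_P\le6L\rho$ on $\langle S\rangle_{2L}$. If $a'\langle S\rangle_{2L}$ contains a solution, then $e_P(a')\le7L\rho$ by Lemma 3.7(b). So we can delete every $a'\in AR$ rejected by the $7L\rho$-test for some $e_z$, $z\in P$. After that, thin the cover.

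Since $R,S\subset T^{2L+1}$, restriction multiplies all $\mathrm{def}_z$, $z\in\Omega$, by $O(1)$. It also makes $\mathrm{def}_P=O(\rho)$.

For $a\in A$, $v\in R$ and $z\in P$, fact (T3) gives $|avz-ax|\le3\sigma^{k+1}$. By (T1) and (T2), Lemma C.1 applies to the list $AR$. So restriction takes time $O(s\sigma^c)$.

**Step 2: rounds.** Put the points of $P_0$, with repetitions if needed, at the leaves of a complete binary tree of height $h=\lceil\log_2N\rceil$. Identify each node with the set of points below it. For a constant $\Lambda\ge8$ chosen in Step 3, set
$$\rho_j=\Lambda^{j+1}E_{k-1},\qquad j=-1,0,\dots,h.$$

Start from the thin cover $\mathrm{Solve}(x,k-1)$. A round with the current cover $(A,T,L)$ proceeds as follows. For every node $P$, of height $j$, run Lemma B.3 for $T,L,\nu_P,\rho_j$, and abort as soon as $|R|>\sigma$. Call $P$ *heavy* if the search was aborted, and *light* otherwise.

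If the root is light, restrict the cover to $(P_0,\rho_h)$ and stop. Otherwise choose a heavy node $P$ of the least height $j$. There are two cases.

*Case $j=0$.* Then $P=\{z\}$. Compute $(A',T',L_{k-1})=\mathrm{Solve}(z,k-1)$, and increase the two word lengths to their maximum. By (1), if $g\in a\langle T\rangle_L\cap a'\langle T'\rangle_L$, then $|gx-ax|\le\sigma^k$ and $|gz-a'z|\le\sigma^k$. Hence Lemma C.2(b) applies to
$$\Pi=\{(a,a')\in A\times A':|ax-a'z|\le3\sigma^{k+1}\}.$$
The points $a'z$ lie in distinct cubes of side $\sigma^{k-1}$. So every $a$ has $O(\sigma^{2d})$ partners, which are found in a dictionary. Intersect the two covers and thin the result. Now $\mathrm{def}_P=O(E_{k-1})=O(\rho_{-1})$.

*Case $j>0$.* Both children $P',P''$ of $P$ are light. The search for $P'$ gives $T^L\subset R'(S')^L$, where $|R'|\le\sigma$ and $\nu_{P'}\le2\rho_{j-1}$ on $S'$. So $T^L$ splits into at most $\sigma$ classes, within which $\nu_{P'}(g^{-1}g')\le4L\rho_{j-1}$. The same holds for $P''$.

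The common refinement has at most $\sigma^2$ classes, within which $\nu_P(g^{-1}g')\le4L\rho_{j-1}$. Thus every subset of $T^L$ that is $4L\rho_{j-1}$-separated for $\nu_P$ has at most $\sigma^2$ elements. Restrict the cover to $(P,4L\rho_{j-1})$.

In both cases, the round multiplies all $\mathrm{def}_z$, $z\in\Omega$, by $O(1)$ and achieves
$$\mathrm{def}_P=O(\rho_{j-1})=O(\rho_j/\Lambda).\tag{4}$$

**Step 3: the number of rounds.** Put $q=(\ell+1)(n+1)^2+1$. In each round, the new word length and all constant factors depend only on $n,\ell,L_{k-1}$ and the old word length. They do not depend on $\Lambda$. Hence there are constants $L_*,C_*\ge1$, independent of $\Lambda$, with the following properties during the first $q$ rounds:

- all word lengths are at most $L_*$;
- $\mathrm{def}_x\le C_*E_{k-1}$;
- after a node $P$ of height $j$ is chosen, all later covers have $\mathrm{def}_P\le C_*\rho_j/\Lambda$, by (4).

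Now choose $\Lambda=8qL_*C_*$. Suppose that none of the first $q$ rounds stops. In round $i$, let $P_i$ be the chosen node, let $\tau_i=\rho_j\ge8$ be its threshold, and let $R_i$ be the set from its aborted search. Then $|R_i|>\sigma$, and $R_i$ is $\tau_i$-separated for $\nu_{P_i}$. For $i'>i$, every element of $R_{i'}$ is a product of at most $L_*$ generators of a later cover. Therefore
$$\nu_{P_i}\le L_*C_*\tau_i/\Lambda=\tau_i/(8q)\quad\text{on }R_{i'}.$$

Take products $g=g_1\cdots g_q$ and $g'=g_1'\cdots g_q'$ with $g_i,g_i'\in R_i$, whose sequences of factors first differ at the index $i$. The common initial factors cancel in $g^{-1}g'$, so
$$\nu_{P_i}(g^{-1}g')\ge\nu_{P_i}(g_i^{-1}g_i')-2q\cdot\frac{\tau_i}{8q}>\frac34\tau_i>3.$$
By Lemma 3.7(a), $|g^{-1}g'|>1$. We have found a 1-separated subset of $K$ with more than $\sigma^q>(3D)^{(n+1)^2}$ elements. This contradicts Lemma B.1.

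Hence the process stops within $q$ rounds. The last restriction gives $\mathrm{def}_{P_0}=O(\rho_h)=O(N^{\log_2\Lambda}E_{k-1})$. Each round makes at most one recursive call. Its other work takes time $O(s\sigma^c)$ by Lemmas B.3, C.1 and C.2, because $N=O(\log\sigma)$. □

***Proof of Proposition 4.3 for $k\ge1$.*** Set $W=2NE_*+3$ and start with $P_0=\{x\}$. Compute a cover $(A,T,L)$ by Lemma C.4. A *witness* is a pair of a grid point $z$ and a generator $t\in T$ such that
$$|z-x|\le2\sigma^{k+1},\qquad f(z)-f(tz)>W.$$
Searching for a witness takes time $O(s\sigma^c)$. If one exists, then $f(z)>W>E_{k-1}$, so $z\in\Omega$. Add $z$ to $P_0$ and repeat, applying Lemma C.4 from scratch.

Suppose that this loop finds witnesses $(z_i,t_i)$ for $i=1,\dots,N-1$. Lemma 3.7(d) gives $\nu_{z_i}(t_i)>W$. Lemma C.4 gives $\nu_{z_i}(t_j)\le E_*$ for all $j>i$.

Consider the products $t_1^{b_1}\cdots t_{N-1}^{b_{N-1}}$ with $b_i\in\{0,1\}$. If the exponents of two such products $g,g'$ first differ at $i$, then
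$$\nu_{z_i}(g^{-1}g')>W-2NE_*=3.$$
So these products form a 1-separated set of size $2^{N-1}>(3D)^{(n+1)^2}$, which contradicts Lemma B.1. Hence the loop ends after fewer than $N$ iterations with a cover that has no witness.

For this cover, let $t\in T$ and $|u-x|\le\sigma^{k+1}$. By (T3), the grid points nearest to $u$ and to $tu$ are within $2\sigma^{k+1}$ of $x$. They are not witnesses with $t$ and $t^{-1}$, respectively. Since $f$ is 1-Lipschitz, it follows that $|f(tu)-f(u)|\le W+1$. Lemma 3.7(d) and (T3) now give $\nu_{x,k}\le W+3$ on $T$.

By (T1) and (T2), Lemma C.3 returns the required cover, with a constant word length $L_k$ and defect $O(W)$. Let $E_k$ be the maximum of this defect bound and $C_*E_{k-1}$. Then $E_k\le N^{O(1)}E_{k-1}\le(\log\sigma)^{O(1)}$.

The algorithm makes $O(N)=O(\log\sigma)$ calls of $\mathrm{Solve}(\cdot,k-1)$ and uses extra time $O(s\sigma^c)$, where $c$ is independent of $k$. The time bound follows by induction. □

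***Proof of Theorem 4.4(a).*** A translation that identifies a vertex of $G$ with a vertex of $F$ has error at most $r$. This settles the case when $\Delta$ is bounded by a constant.

Otherwise apply Lemma 3.5 and choose any $x\in X$. Since $f(x)=\sigma>2E_\ell$, we can compute $(A,T,L_\ell)=\mathrm{Solve}(x,\ell)$. If $A$ is empty, there is no solution, so $\mathrm{RHD}(G,F)>\varepsilon$ by Lemma 3.5(a).

If $A$ is non-empty, take any $a\in A$. On the ball of radius $D$, which contains the supports of both profiles, we have $w_{x,\ell}\ge1-2/\sigma\ge\frac12$. Hence $\mathrm{err}(a)\le2E_\ell$. Lemma 3.5(b) gives a rigid motion with error at most
$$8(2E_\ell+1)\varepsilon\le C(\log\Delta)^C\varepsilon.$$

The total time is $O(s\sigma^{c+1})=O(s\Delta^{2(c+1)/\ell})$. Since $c$ depends only on $n$, it remains to choose $\ell\ge\max\{3,2(c+1)/\eta\}$. □

***Proof of Theorem 4.4(b).*** Run part (a), with a sufficiently small exponent in place of $\eta$, for $\varepsilon=r,r/2,r/4,\dots$, ending with the first value below $rs^{-b-1}$. These $O(\log s)$ runs take time $O(s^{1+\eta})$. The first run returns a motion because $\mathrm{RHD}(G,F)\le r$.

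Output the motion for the least $\varepsilon$ at which a motion was returned. Either $\varepsilon<rs^{-b-1}$, or the next run certified that $\varepsilon<2\,\mathrm{RHD}(G,F)$. Since $\log\Delta=O(\log s)$ in all runs, both cases give the required bound. □

***Proof of Theorem 4.4(c).*** We first show that $\mathrm{RHD}(G,F)$ is either 0 or at least $\gamma=\gamma_nU^{-n}$, for a small constant $\gamma_n>0$. If $\mathrm{RHD}(G,F)<\gamma$, then Lemma 3.2 gives a graph isomorphism $\beta$ that agrees with a rigid motion up to $\gamma$.

Under $\beta$, squared distances between vertices change by $O(U\gamma)<1$. Determinants of $n$ differences of vertices change by $O(U^{n-1}\gamma)<1$. All these numbers are integers, so they are preserved. Hence $\beta$ extends to an isometry of $\mathbb R^n$. If the vertices affinely span $\mathbb R^n$, this isometry preserves orientation. Otherwise its orientation can be corrected by a reflection fixing all vertices. Thus $\mathrm{RHD}(G,F)=0$.

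Now take $r=2\sqrt n\,U$ and halve $\varepsilon$ as in part (b), until the error bound of part (a) is below $\gamma$. All runs have $\Delta=O(U^{n+2})$. With a sufficiently small exponent in part (a), the total time is $O(sU^\eta)$.

If the last run returns a motion, output 0. Otherwise output the error bound of part (a) for the least $\varepsilon$ at which a motion was returned. This number is at least $\mathrm{RHD}(G,F)$. Since $\varepsilon<2\,\mathrm{RHD}(G,F)$, it is at most $C(\log U)^C\,\mathrm{RHD}(G,F)$ after increasing $C$. □
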